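# Near-Optimal Distributed Resource Allocation and Routing in Node-based Wireless Networks: A Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless link carries data in a time slot only if both of its end nodes commit resources to it in that slot. In this paper, we determine which kinds of nodes can make these commitments almost optimally by local communication. We study slotted *node-based wireless networks*, in which the only constraint is that each node serves a set of links allowed by its *type*. The topology is arbitrary, and the types come from a fixed finite list that includes an ordinary single-beam relay. If every type is a matroid, a randomized algorithm finds a schedule whose expected weight is at least $1-\varepsilon$ times the maximum, in a number of rounds independent of the network size. For strongly connected networks with bounded i.i.d. traffic and convex, nondecreasing, Lipschitz node costs, this yields a joint resource allocation and routing algorithm that supports a $1-\varepsilon$ fraction of the capacity region. Its cost exceeds the optimum for the traffic scaled by $1/(1-\varepsilon)$ by an arbitrarily small amount. If some type is not a matroid, a constant fraction of the weight is lost in the worst case, even with $\frac13\log_2 n$ rounds on $n$ nodes. The same condition decides whether local schedulers can keep mean single-hop queues bounded independently of network size at all loads below capacity. The proof also gives an approximation scheme for the weighted matchoid problem with arbitrary matroids of bounded rank.

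**Index Terms:** Wireless Data Networks, Resource Allocation, Routing Optimization, Distributed Algorithms, Matroids

## I. Introduction

The routes available in a wireless network depend on how its nodes divide beams, power and time among their links. Zhang, Kurose, Liu and Towsley [1] studied *node-based* networks, where every resource belongs to a node and a link is limited by the weaker of its two ends. They showed that Gallager's algorithm [2], together with a separate optimization at each node, minimizes the network cost. Their method needs each node to be able to divide its resources independently. Time slots do not meet this requirement, since the two ends of a link must choose the *same* slots. For nodes with one directional antenna, [1] therefore restricts each node to 2/3 of its time, a sufficient condition from [3]. This leaves a basic question: for which node resources can a distributed algorithm approach the true optimum?

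Previous work may be grouped by what it restricts. One group restricts the nodes. With one beam per node, schedules are matchings, and both exact centralized algorithms [4] [5] and near-optimal local algorithms [6] [7] are known. With several beams, the duplex mode can make the difference between polynomial time and NP-hardness [8]. A second group restricts the topology, so that the network can be cut into small parts [9]. Under general constraints, high throughput and low delay cannot be obtained together efficiently, under standard complexity assumptions [10]. In all of these settings, routing can be reduced to repeatedly finding a schedule of large weight [11] [12] [13].

In this paper, we answer the question for all finite lists of node types that include a single-beam relay. Near-optimal scheduling in a constant number of rounds is possible on every topology *if and only if every type is a matroid*. In words, whenever a node can serve each of two sets of links, it must be able to enlarge the smaller set by a link of the larger one.

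The main work is to show that this condition is sufficient. Maximum weight scheduling with matroid nodes is the *weighted matchoid problem*. Lee, Sviridenko and Vondrák [14] gave an approximation scheme for the unweighted problem and a guarantee of 2/3 for the weighted one. The weighted problem has an approximation scheme for strongly base orderable matroids [15], and an exact centralized algorithm for matroids represented over a common field [16]. To our knowledge, 2/3 was the best guarantee for general matroids, even for centralized algorithms and nodes of bounded degree. We obtain $1-\varepsilon$ for bounded degree, by a local algorithm.

For matchings, one cuts the difference of two schedules into short alternating paths. General matroids offer no such decomposition. We show that the difference can nevertheless be split *fractionally* into exchanges with at most two ends each. We then use distance in the network to keep the two ends far apart, so that the loss at the ends is small compared with the exchange. The first step is a polyhedral form of a closure theorem of Kobayashi, Murota and Tanaka [17], and we give a short direct proof of it. The converse follows an idea from constraint satisfaction, that a constraint without an exchange property can copy a variable [18]. An exact algorithm for a related unweighted problem appears in [19].

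The rest of the paper proceeds as follows. Sections II and III give the network and resource models. Section IV formulates the optimization problems and states the dichotomy. Section V solves resource allocation for fixed link weights, and Section VI adds routing. Section VII treats types that are not matroids, and Section VIII concludes. Proofs are in the appendices.

## II. Network Model

### A. Network Topology

The network is a directed graph $G=(V,E)$ with $n$ nodes and no self-loops. Parallel links are allowed. Let $L(i)$ be the set of links entering or leaving node $i$. Hop distances ignore directions. Time is slotted, and an active link $e$ carries up to $c_e$ units in a slot, where $0<c_e\le c_{\max}$.

### B. Multi-commodity Flows

The vectors of external arrivals are i.i.d. over slots, and at most $a_{\max}$ units enter any node in one slot. Let $r_i(j)$ be the mean amount entering at $i$ for destination $j\ne i$. Flows $f_e(j)\ge0$ *route* $r$ if

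$$\sum_{e\text{ leaving }i}f_e(j)-\sum_{e\text{ entering }i}f_e(j)=r_i(j),\qquad i\ne j. \tag{1}$$

## III. Communication Resource Model and Assumptions

### A. Node Types

*Definition:* A *node type* is a finite set of input and output ports, with a family $\mathcal F$ of sets of ports that can be served in one slot. The family is closed under taking subsets and contains every single port. The type is a *matroid* if, for all $I,J\in\mathcal F$ with $|I|<|J|$, some $p\in J\setminus I$ has $I\cup\{p\}\in\mathcal F$.

For example, suppose that each port needs a fixed vector of resources while it is served, and that the node has a fixed resource budget as in [1]. The sets of ports that fit the budget form a type.

Let $\mathcal T$ be a finite list of types, each with at most $\Delta$ ports, where $\Delta\ge2$. In a *$\mathcal T$-network*, each node has a type from $\mathcal T$, each link joins an output port to an input port, and each port has at most one link. As in [1], there is no other interference.

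A *schedule* is a set of links whose ports at every node form an allowed set. Let $\Lambda$ be the convex hull of the indicator vectors of schedules. It is the set of achievable vectors of link time fractions.

### B. Examples

*1) Interchangeable beams:* A node that can serve any $k$ ports is a matroid. The *plain* type is the case $k=1$ with two input and two output ports.

*2) Beams with limited coverage:* Each beam reaches certain ports, and served ports need distinct beams. This is a transversal matroid.

*3) Ideal zero-forcing:* Ports can be served together when their channel vectors are linearly independent. This is a linear matroid, and it need not be strongly base orderable.

*4) Half-duplex with two beams:* A node can send on two ports, but cannot send while receiving. This is not a matroid, since one input port cannot be enlarged by either of two output ports.

*5) Unequal powers:* A budget of 2 shared by ports that need 2, 1 and 1 is not a matroid.

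### C. Distributed Algorithms

A node initially knows its identifier, its type and the inputs on its own links. It has private random bits. In one *round*, it exchanges control messages with its neighbors. Control messages are not charged against link capacity. To form a schedule, each node selects an allowed set of ports, and a link is active if both ends select it.

## IV. Joint Optimization of Resource Allocation and Routing

### A. Problem Formulations

Node $i$ has a cost $D_i:[0,1]^{L(i)}\to[0,\infty)$, a function of the time fractions of its links. We assume that $D_i$ is convex, nondecreasing and $K$-Lipschitz in the $\ell_1$ norm. Energy consumption at fixed transmit powers is an example. Let $D(x)=\sum_iD_i(x|_{L(i)})$.

**Problem Formulation over $x,f$**

Given: network $G$, demands $r$.
Minimize: $D(x)$.
Constraints:
1) Flow conservation. See (1).
2) Link capacity: $\sum_jf_e(j)\le c_ex_e$.
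3) Resource feasibility: $x\in\Lambda$.

We call $r$ *feasible* if these constraints can be met, and denote the minimum by $D^*(r)$. The resource allocation subproblem is the following.

**Problem Formulation over schedules**

Given: network $G$, link weights $w\ge0$.
Maximize: $w(S)=\sum_{e\in S}w_e$.
Constraint: $S$ is a schedule.

We denote the maximum by $\mathrm{OPT}(w)$.

To measure backlog, we also use the usual *single-hop* model. Link $e$ has its own queue $Q_e(t)$, initially empty. It receives a packet with probability $x_e$ in each slot, independently, and sends one packet when it is active and nonempty. The *mean queue* up to horizon $T$ is

$$\bar Q(T)=\frac1{T|E|}\sum_{t<T}\sum_{e}\mathbb E\,Q_e(t).$$

### B. A Necessary and Sufficient Condition

**Theorem 4.1:** Let $\mathcal T$ be a finite list of types that includes the plain type. The following are equivalent.

(a) Every type in $\mathcal T$ is a matroid.

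(b) For every $\varepsilon\in(0,1)$, there are a constant $R$ and an $R$-round algorithm with $\mathbb E\,w(S)\ge(1-\varepsilon)\mathrm{OPT}(w)$ for every $\mathcal T$-network and every $w\ge0$.

(c) For every $\varepsilon\in(0,1)$, there are constants $R,C$ and a scheduler using $R$ rounds per slot with $\bar Q(T)\le C$ for every $\mathcal T$-network, every single-hop load $x\in(1-\varepsilon)\Lambda$ and every $T$.

If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to the following.

(d) Maximum weight scheduling on $\mathcal T$-networks has a centralized polynomial-time approximation scheme.

*Proof:* Theorems 5.2 and 6.2 show that (a) implies the other statements. Theorem 7.1 gives the converses. ■

The plain type is used only for the converses. Some such assumption is needed: if reception is unconstrained at every node, each transmitter can optimize alone, whatever its type.

## V. Resource Allocation for Fixed Link Weights

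In this section and the next, every type is a matroid. Links of weight zero are never scheduled.

### A. Local Optimality Implies Near-Optimality

For an integer $\kappa\ge2$, define

$$m=\lceil\kappa\log_2(2\Delta\kappa)\rceil,\qquad \rho=6(\kappa+1)(m+1)+1. \tag{2}$$

For a schedule $A$ and a node $v$, let $g_v(A)\ge0$ be the largest gain in weight obtainable by changing only links with an end within $\rho$ hops of $v$.

**Theorem 5.1:** If every node is a matroid with at most $\Delta$ links, then every schedule $A$ satisfies

$$2\Delta\sum_{v\in V}g_v(A)\ \ge\ \Big(1-\frac{12}{\kappa}\Big)\mathrm{OPT}(w)-w(A). \tag{3}$$

*Proof:* See Appendices A and B. ■

The theorem does not come from partitioning the network. In an expander, every partition into small parts cuts a constant fraction of the links.

### B. A Distributed Algorithm

Set $\kappa=\lceil24/\varepsilon\rceil$ and $N=\Delta^{2\rho+3}$. Start from the empty schedule and repeat the following steps $\lceil6\Delta N\ln(2/\varepsilon)\rceil$ times.

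1) Each node volunteers with probability $1/N$.
2) A volunteer becomes a *leader* if there is no other volunteer within $2\rho+2$ hops.
3) Each leader $v$ collects the state of the nodes within $\rho+1$ hops, and installs a change that attains $g_v$.

**Theorem 5.2:** Let every node be a matroid with at most $\Delta$ links, and let $\varepsilon\in(0,1)$. The algorithm returns a schedule with $\mathbb E\,w(S)\ge(1-\varepsilon)\mathrm{OPT}(w)$ in

$$R(\Delta,\varepsilon)=\exp\!\big(O(\varepsilon^{-2}\log^2(\Delta/\varepsilon))\big)$$

rounds. A deterministic centralized version attains the same ratio in $O(n)$ arithmetic operations for fixed $\Delta$ and $\varepsilon$.

*Proof:* See Appendix C. ■

The number of weights and identifiers in a message, and the number of operations at a node, are also bounded in terms of $\Delta$ and $\varepsilon$. For centralized computation, it suffices to bound how many links a node can serve at once.

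**Corollary 5.3:** Fix $\mu$. Suppose that every node is a matroid of rank at most $\mu$, given by an independence oracle, and allow arbitrary degrees. Then maximum weight scheduling has a deterministic polynomial-time approximation scheme.

*Proof:* See Appendix C. ■

## VI. A Distributed Algorithm for the Joint Problem

We now combine Theorem 5.2 with the standard backpressure and drift-plus-penalty methods [11] [12] [13]. Node $i$ keeps a queue $Q_i^j$ for each destination $j$, with $Q_j^j=0$. It also keeps a price $Z_{ie}$ for each $e\in L(i)$. All of these start at zero. Fix a parameter $\nu>0$. Each slot has four steps.

1) Node $i$ chooses $y_i\in[0,1]^{L(i)}$ to minimize $\nu D_i(y_i)-\sum_eZ_{ie}y_{ie}$.

2) Link $e=(i,k)$ receives the weight
$$w_e=\Big[c_e\max_j(Q_i^j-Q_k^j)-Z_{ie}-Z_{ke}\Big]^+. \tag{4}$$

3) The nodes compute a schedule $S$ by Section V-B with accuracy $\varepsilon/2$. Each active link serves a destination attaining the maximum in (4).

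4) Node $i$ sets $Z_{ie}\leftarrow[Z_{ie}+\mathbf 1_S(e)-y_{ie}]^+$.

The two prices in (4) play the role of the two marginal node costs in [1]. Let $\bar x_e(T)$ be the fraction of the first $T$ slots in which $e$ is active, and let $\beta=((\Delta c_{\max}+a_{\max})^2+\Delta)/2$.

**Theorem 6.1:** Let every node be a matroid with at most $\Delta$ links, and let $G$ be strongly connected. Assume the traffic and cost models of Sections II-B and IV-A, with $r/(1-\varepsilon)$ feasible. Then the time-averaged expected backlog stays bounded, and for every $T\ge1$,

$$\mathbb E\,D(\bar x(T))\le D^*\!\Big(\frac r{1-\varepsilon}\Big)+n\Big(\frac\beta\nu+\frac{K\Delta(\nu K+1)}{T}\Big). \tag{5}$$

*Proof:* See Appendix D. ■

Thus neither the rounds per slot nor the error per node in (5) depend on the network size. For single-hop traffic, the same is true of the mean queue.

**Theorem 6.2:** Let every node be a matroid with at most $\Delta$ links. In the single-hop model, run Section V-B in each slot with $w=Q(t)$ and accuracy $\varepsilon/2$. Then $\bar Q(T)\le4\Delta/\varepsilon$ for every $x\in(1-\varepsilon)\Lambda$ and every $T$.

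*Proof:* See Appendix D. ■

## VII. Node Types That Are Not Matroids

A single failure of the matroid property rules out these guarantees.

**Theorem 7.1:** Let $\mathcal T$ include the plain type and a type that is not a matroid. Put $\gamma=1/(15000\Delta)$. There are arbitrarily large $\mathcal T$-networks on which the following hold, even if all nodes know the topology and share random bits.

1) Every algorithm using at most $\frac13\log_2n$ rounds has $\mathbb E\,w(S)\le(1-\gamma)\mathrm{OPT}(w)$ for some nonzero $w\in\{0,1,3\}^E$.

2) If $(R+1)T\le\frac13\log_2n$, every scheduler using $R$ rounds per slot has $\bar Q(T)\ge\gamma(T-1)/36$ for some single-hop load in $(1-\gamma/2)\Lambda$.

Moreover, maximum weight scheduling on $\mathcal T$-networks has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

*Proof:* See Appendix E. ■

Statements 1) and 2) use no complexity assumption. They apply, for instance, to Examples 4 and 5 of Section III-B.

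## VIII. Conclusion

We have classified slotted node-based networks built from finitely many types, including a single-beam relay. Constant-round algorithms approach the optimal schedule on all topologies exactly when every type is a matroid. In that case, repeated re-optimization of neighborhoods is enough, and it supports joint routing without reserving a fixed third of the time. Our bound on the number of rounds is far too large for direct use, and our queue bound is an average over links. We leave open a polynomial dependence on $1/\varepsilon$, and the removal of the rank bound from Corollary 5.3.

## IX. Appendix A

This appendix proves the exchange lemma behind Theorem 5.1. We identify sets with their indicator vectors and write $\oplus$ for symmetric difference. A set $C$ is *between* $A$ and $B$ if $A\oplus C\subseteq A\oplus B$.

The cone of a polytope at a vertex is generated by the edges at that vertex. Hence, for distinct vertices $A,C$ of a 0/1 polytope, there are neighbors $C_k$ of $A$ and numbers $\lambda_k>0$ with $C-A=\sum_k\lambda_k(C_k-A)$. In each coordinate, the nonzero terms all have the same sign. Therefore

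$$\mathbf 1_{A\oplus C}=\sum_k\lambda_k\mathbf 1_{A\oplus C_k}, \tag{A1}$$

and each $C_k$ is between $A$ and $C$.

Let $\Pi$ be a set of disjoint pairs of elements of a matroid. A basis is *$\Pi$-closed* if it contains both or neither of the elements of each pair. Let $P_\Pi$ be the convex hull of the $\Pi$-closed bases.

**Lemma 9.1** (compare [17]): If $A$ and $B$ are adjacent vertices of $P_\Pi$, then $A\oplus B$ contains at most two unpaired elements.

*Proof:* We use induction on $|\Pi|$. Suppose $\Pi=\emptyset$. By the symmetric exchange theorem [20], for $a\in A\setminus B$ there is $b\in B\setminus A$ such that $A-a+b$ and $B-b+a$ are bases. They have the same midpoint as $A$ and $B$. Adjacency therefore forces $A\oplus B=\{a,b\}$.

Now let $\{a,b\}\in\Pi$, and let $\Pi'$ be $\Pi$ without this pair. The $\Pi'$-closed bases between $A$ and $B$ span a face of $P_{\Pi'}$. If all of them are $\Pi$-closed, this is also a face of $P_\Pi$. Then $A$ and $B$ are adjacent in $P_{\Pi'}$, and the induction hypothesis applies.

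Otherwise one of them contains exactly one of $a,b$, and so $a,b\in A\oplus B$. After possibly exchanging the names $a$ and $b$, the family

$$\mathcal C=\{C:\ C\text{ is a }\Pi'\text{-closed basis between }A\text{ and }B,\ \ a\in A\oplus C,\ \ b\notin A\oplus C\}$$

is nonempty. Choose a linear function $\ell$ whose maximizers among $\Pi$-closed bases are exactly $A$ and $B$. Let $C$ maximize $\ell$ over $\mathcal C$.

Apply (A1) to $A$ and $C$ in $P_{\Pi'}$. No set $A\oplus C_k$ contains $b$, so there are two kinds of terms.

- If $a\in A\oplus C_k$, then $C_k\in\mathcal C$ and $\ell(C_k)\le\ell(C)$. By coordinate $a$ of (A1), these coefficients sum to 1.
- If $a\notin A\oplus C_k$, then $C_k$ is $\Pi$-closed and differs from both $A$ and $B$. Thus $\ell(C_k)<\ell(A)$.

Since $\ell(C)-\ell(A)=\sum_k\lambda_k(\ell(C_k)-\ell(A))$, no term of the second kind occurs. The vertex $C$ is then a convex combination of the $C_k$, so it equals each of them. Hence $C$ is adjacent to $A$ in $P_{\Pi'}$.

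By induction, $A\oplus C$ has at most two elements unpaired in $\Pi'$. One is $a$, so at most one is unpaired in $\Pi$. Exchanging the roles of $(A,a)$ and $(B,b)$ leaves $\mathcal C$ unchanged, so the same holds for $B\oplus C$. The union of these two sets is $A\oplus B$. ■

## X. Appendix B

We prove Theorem 5.1 through three lemmas. The first separates very different weights, the second bounds the loss at the ends of an exchange, and the third makes all exchanges local.

Let $B$ be an optimal schedule and put $J=A\oplus B$, so that $w(J)\le2\,\mathrm{OPT}(w)$. The first lemma uses the weight shifting idea of [21].

**Lemma 10.1:** There is a set $F\subseteq J$ with $w(F)\le2w(J)/\kappa$ such that, in each connected component of $J\setminus F$, any two weights differ by a factor of at most $2^m$.

*Proof:* Put $\theta=2\Delta\kappa$, and give link $e$ the class $\lfloor\log_\theta w_e\rfloor$. For some residue modulo $\kappa$, the set $F_1$ of links of $J$ whose classes have that residue weighs at most $w(J)/\kappa$.

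The other classes form *bands* of $\kappa-1$ consecutive classes. Weights in one band differ by a factor below $\theta^\kappa\le2^m$. Weights in different bands differ by a factor above $\theta$.

Let $F_2$ consist of the links of $J\setminus F_1$ that share a node with a link of $J\setminus F_1$ in a higher band. Each link meets at most $2\Delta$ others, so $w(F_2)\le2\Delta w(J)/\theta=w(J)/\kappa$. Take $F=F_1\cup F_2$. Links of $J\setminus F$ that share a node lie in the same band. ■

Split each link $e$ into two *halves*, one at each end node, each of weight $\omega=w_e/2$. Give every node $\Delta$ dummy elements of weight $\omega=0$. Let $H_v$ be the set of halves and dummies at $v$, so $|H_v|\le2\Delta$.

The $\Delta$-element subsets of $H_v$ whose halves form an allowed set are the bases of a matroid: add the dummies freely and truncate to rank $\Delta$. We work in the direct sum of these matroids. Extend the halves of $A$ and of $B$ by dummies to bases $\hat A$ and $\hat B$, and put $\hat J=\hat A\oplus\hat B$.

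We use the following terms.

- An element of $\hat J$ is *tied* if it is a half of a link in $J\setminus F$. The other half is its *mate*. All other elements of $\hat J$ are *free*.
- A *piece* is a nonempty set $X\subseteq\hat J$ such that $\hat A\oplus X$ is a basis.
- Two elements of $X$ are adjacent if they are at the same node or are mates. Connectivity and distance in $X$ refer to this graph.
- An *end* of $X$ is a free element of $X$, or a tied element of $X$ whose mate is not in $X$. Ends of the second kind are *loose*.
- A tied element $h\in X$ is *low* in $X$ if every tied element within distance $\kappa$ of it in $X$ has weight at least $\omega(h)/2$.

Three observations will be used. First, each component of a piece $X$ is a piece, because it is a union of sets $X\cap H_v$ and the matroid is a direct sum. Second, a piece has even size, and its elements other than ends come in pairs, so it has an even number of ends. Third, the neighbors of a free element are mutually adjacent, so all interior elements of a shortest path are tied. By Lemma 10.1, the weights of the tied elements of a connected piece therefore differ by a factor of at most $2^m$.

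*Definition:* A piece is *good* if it is connected, has at most two ends, and satisfies the following: if it has a loose end, then its two ends are at distance at least $\kappa$ and each loose end is low.

**Lemma 10.2:** The loose ends of a good piece $X$ have total weight at most $4\omega(X)/\kappa$.

*Proof:* Take a shortest path from a loose end $h$ to the other end. Its first $\kappa$ elements are tied, and each has weight at least $\omega(h)/2$. Thus $\omega(h)\le2\omega(X)/\kappa$. There are at most two loose ends. ■

**Lemma 10.3:** There are good pieces $X$ of diameter at most $\rho$, and numbers $\lambda_X>0$, such that

$$\mathbf 1_{\hat J}=\sum_X\lambda_X\mathbf 1_X. \tag{B1}$$

*Proof:* We may assume $\hat J\ne\emptyset$. Let $\Pi$ consist of all pairs of mates. Apply (A1) and Lemma 9.1 to $\hat A$ and $\hat B$, and split the resulting pieces into components. Each component has at most two ends, none of them loose, so it is good. This gives (B1) without the diameter bound.

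It now suffices to write any good piece $X$ of diameter above $\rho$ as a positive combination of strictly smaller good pieces. The lemma then follows by induction on size.

*Choosing where to cut.* Put $s=2(\kappa+1)(m+1)$, so $\rho=3s+1$. Take a shortest path in $X$ of length at least $3s+2$. Its elements at distances $1,1+s,1+2s,1+3s$ from its start are tied and pairwise at least $s$ apart.

From each of these four elements, repeatedly move to a tied element within distance $\kappa+1$ that has less than half the current weight, as long as one exists. Each walk stops after at most $m$ moves. The four final elements are therefore pairwise at least $s-2(\kappa+1)m=2\kappa+2$ apart.

Each end of $X$ is within distance $\kappa$ of at most one final element. Hence two final elements $h_1,h_2$ are at distance at least $\kappa+1$ from all ends of $X$. In particular they are not ends, so their mates $h_1',h_2'$ lie in $X$. By the stopping rule, all of $h_1,h_1',h_2,h_2'$ are low in $X$.

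*Mark* these four elements and the ends of $X$. Any two marked elements are at distance at least $\kappa$, unless they are mates or are the two ends of $X$.

*Cutting.* Let $\Pi$ now consist of the pairs of unmarked mates in $X$. The unpaired elements of $X$ are exactly the marked ones, and both $\hat A$ and $\hat A\oplus X$ are $\Pi$-closed. Apply (A1) and Lemma 9.1 to these two bases, and split into components. This writes $\mathbf 1_X$ as a positive combination of connected pieces $Y\subseteq X$, each made of pairs from $\Pi$ and at most two marked elements. Since $X$ has at least four marked elements, $Y\ne X$.

*The new pieces are good.* Every end of $Y$ is marked, so $Y$ has zero or two ends. Distances in $Y$ are at least those in $X$. A loose end of $Y$ is either a loose end of $X$ or one of $h_1,h_1',h_2,h_2'$. It is therefore low in $X$, and so low in $Y$.

Suppose $Y$ has a loose end. Its two ends are not mates. If they are the ends of $X$, then $X$ has a loose end, and they are at least $\kappa$ apart because $X$ is good. In every other case they are at least $\kappa$ apart by the choice of the marks. ■

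*Proof of Theorem 5.1:* For a piece $X$ in (B1), let $A_X$ be the set of links with both halves in $\hat A\oplus X$. It is a schedule, because allowed sets are closed under taking subsets.

A link with exactly one half in $\hat A\oplus X$ has exactly one half in $X$, and that half is free or a loose end. By Lemma 10.2,

$$w(A_X)-w(A)\ \ge\ \omega(X\setminus\hat A)-\omega(X\cap\hat A)-\frac4\kappa\,\omega(X)-\omega(\text{free elements of }X).$$

The right side is linear in $\mathbf 1_X$. By (B1) and Lemma 10.1,

$$\sum_X\lambda_X\big(w(A_X)-w(A)\big)\ge w(B)-w(A)-\frac4\kappa w(J)-w(F)\ge\Big(1-\frac{12}\kappa\Big)\mathrm{OPT}(w)-w(A).$$

Assign each $X$ to a node $v$ with $X\cap H_v\ne\emptyset$. Every element of $X$ lies within $\rho$ hops of $v$, so $w(A_X)-w(A)\le g_v(A)$. By (B1), the coefficients of the pieces assigned to $v$ sum to at most $|H_v|\le2\Delta$. This proves (3). ■

## XI. Appendix C

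*Proof of Theorem 5.2:* A leader's change affects only nodes within $\rho+1$ hops of it. These sets of nodes are disjoint for different leaders. Thus the combined change gives a schedule, and the gains add.

A ball of radius $2\rho+2$ has at most $N$ nodes. Each node is therefore a leader with probability at least $N^{-1}(1-1/N)^{N-1}\ge1/(3N)$.

Let $A_t$ be the schedule after $t$ iterations, and put $\delta_t=(1-12/\kappa)\mathrm{OPT}(w)-w(A_t)$. By (3),

$$\mathbb E[\delta_{t+1}\mid A_t]\le\delta_t-\frac1{3N}\sum_vg_v(A_t)\le\Big(1-\frac1{6\Delta N}\Big)\delta_t.$$

At termination, $\mathbb E\,\delta_t\le(\varepsilon/2)\mathrm{OPT}(w)$. Since $12/\kappa\le\varepsilon/2$, the ratio follows. An iteration takes $O(\rho)$ rounds, and $\rho=O(\varepsilon^{-2}\log(\Delta/\varepsilon))$, which gives the bound on $R$.

For the centralized version, greedily color the nodes with $N$ colors so that nodes of equal color are more than $2\rho+2$ hops apart. In each iteration, take as leaders the color class with the largest total gain. The same contraction then holds deterministically. ■

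*Proof of Corollary 5.3:* Discard links that cannot be scheduled alone. For the current schedule $A$ and an optimal schedule $B$, the subnetwork $A\cup B$ has degree at most $2\mu$. Apply Theorem 5.1 to it with $\Delta=2\mu$ and $\kappa=\lceil24/\varepsilon\rceil$. Some change of at most $(2\mu)^{\rho+2}$ links gains at least

$$\frac{(1-\varepsilon/2)\mathrm{OPT}(w)-w(A)}{4\mu n}.$$

The best change of that size can be found by enumeration in polynomial time. Starting from the empty schedule, $\lceil4\mu n\ln(2/\varepsilon)\rceil$ such steps suffice. ■

## XII. Appendix D

*Proof of Theorem 6.1:* Let $\Psi=\frac12\sum(Q_i^j)^2+\frac12\sum Z_{ie}^2$. Squaring the queue and price updates and using (4) gives

$$\mathbb E_t[\Psi(t+1)-\Psi(t)]\le n\beta+\sum_{i,j}Q_i^jr_i(j)-\mathbb E_t\,w(S)-\sum_{i,e}Z_{ie}y_{ie}, \tag{D1}$$

where $\mathbb E_t$ conditions on the history before slot $t$.

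Let $f$ route some demands $\tilde r$, with time fractions $x\in(1-\varepsilon/2)\Lambda$. By decreasing $x$, we may assume $c_ex_e=\sum_jf_e(j)$. Theorem 5.2, (4) and (1) give

$$\mathbb E_t\,w(S)\ge w\cdot x\ge\sum_{i,j}Q_i^j\tilde r_i(j)-\sum_{i,e}Z_{ie}x_e.$$

By the choice of $y_i$, we also have $\nu\sum_iD_i(y_i)-\sum Z_{ie}y_{ie}\le\nu D(x)-\sum Z_{ie}x_e$. Substituting both in (D1),

$$\mathbb E_t[\Psi(t+1)-\Psi(t)]+\nu\sum_iD_i(y_i)\le n\beta+\nu D(x)-\sum_{i,j}Q_i^j\big(\tilde r_i(j)-r_i(j)\big). \tag{D2}$$

Let $(x^*,f^*)$ be optimal for $r/(1-\varepsilon)$. Use $(1-\varepsilon)(x^*,f^*)$ in (D2), so that $\tilde r=r$, and sum over $t<T$. By convexity and monotonicity, the time averages $\bar y_i$ satisfy

$$\mathbb E\sum_iD_i(\bar y_i)\le D(x^*)+n\beta/\nu.$$

If $Z_{ie}>\nu K$, step 1 selects $y_{ie}=1$, and $Z_{ie}$ does not increase. Hence $Z_{ie}\le\nu K+1$ at all times. Step 4 then gives $\bar x_e(T)\le\bar y_{ie}+(\nu K+1)/T$. Monotonicity and the Lipschitz bound now give (5).

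Since $G$ is strongly connected and each link alone is a schedule, some feasible $(x^\circ,f^\circ)$ routes a demand $\eta>0$ between every pair of nodes. Use $(1-\varepsilon)(x^*,f^*)+(\varepsilon/2)(x^\circ,f^\circ)$ in (D2), and sum over $t<T$. The time-averaged expected backlog is at most $2(n\beta+\nu D(\mathbf 1))/(\varepsilon\eta)$. ■

*Proof of Theorem 6.2:* The links can be partitioned into fewer than $2\Delta$ matchings, and every matching is a schedule. Thus $\mathrm{OPT}(Q)\ge\sum_eQ_e/(2\Delta)$. Also $Q\cdot x\le(1-\varepsilon)\mathrm{OPT}(Q)$. For $\Psi=\frac12\sum_eQ_e^2$,

$$\mathbb E_t[\Psi(t+1)-\Psi(t)]\le|E|+Q\cdot x-\Big(1-\frac\varepsilon2\Big)\mathrm{OPT}(Q)\le|E|-\frac\varepsilon{4\Delta}\sum_eQ_e.$$

Sum over $t<T$ and use $\Psi(0)=0$. ■

## XIII. Appendix E

We prove Theorem 7.1. Two lemmas show that a type which is not a matroid can encode independent sets. We then construct two distributions of inputs that no local algorithm can distinguish.

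**Lemma 13.1:** If $\mathcal F$ is not a matroid, there are a set $U$ and distinct ports $p_0,p_1,p_2\notin U$ such that $U+p_0$ and $U+p_1+p_2$ are allowed, while $U+p_0+p_1$ and $U+p_0+p_2$ are not.

*Proof:* Choose $I,J$ violating the matroid property with $|I\setminus J|$ minimal. Since $\mathcal F$ is closed under subsets, there is $p_0\in I\setminus J$. Put $U=I-p_0$. By minimality, $U$ can be enlarged by some $p_1\in J$, and then $U+p_1$ by some $p_2\in J$. Neither port can be added to $I$. ■

Let $H$ be a cubic graph. Following the edge subdivision of [22], we build a network from $H$, orienting links to suit their ports.

- For each vertex $v$, take a node of the type in Lemma 13.1. Join each port in $U$ to its own new plain node by a *pinned* link.
- Join port $p_0$ to another new plain node by the *main* link of $v$.
- Give $v$ three *side* links: one at $p_1$, one at $p_2$, and one at the plain node of its main link.
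- For each edge $uv$ of $H$, let one side link of $u$ and one of $v$ meet at a new plain node. Each side link is used once.

Declare some edges of $H$ *live*. Pinned links have weight 3. Main links, and side links of live edges, have weight 1. All other links have weight 0.

**Lemma 13.2:** Let $M$ be the number of live edges, and let $\alpha$ be the independence number of the spanning subgraph that they form. Then

$$\mathrm{OPT}(w)=3|U||V(H)|+M+\alpha. \tag{E1}$$

A schedule of weight $\mathrm{OPT}(w)-d$ yields, in polynomial time, an independent set of size at least $\alpha-d$.

*Proof:* If a pinned link of $v$ is missing, add all of its pinned links and remove the links at $p_0,p_1,p_2$. The weight does not decrease. Once all pinned links are present, only two kinds of conflict remain. A main link conflicts with its three side links, and the two side links of an edge conflict with each other.

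Let $I$ be the set of vertices whose main links are active, and let $e(I)$ count the live edges inside $I$. The best weight of main and side links is $|I|+M-e(I)$. Deleting one end of each such edge leaves an independent set of size at least $|I|-e(I)$. Both claims follow. ■

*Centralized hardness.* Maximum independent set in cubic graphs has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ [23]. Make every edge live. Since $|U|\le\Delta-3$ and $\alpha\ge|V(H)|/4$, we have $\mathrm{OPT}(w)\le3\Delta|V(H)|\le12\Delta\alpha$. Lemma 13.2 now gives the last statement of the theorem.

*The network for the distributed bounds.* We use graphs of large girth, as in [24]. For every $g\ge3$, there is a cubic graph $H_0$ of girth at least $g$ with $q\le2^{g+1}$ vertices [25]. Take $g$ sufficiently large.

Replace each vertex $i$ of $H_0$ by a 12-cycle whose vertices are labeled alternately 0 and 1. For each edge $ij$ of $H_0$ and each $(b,b')\in\{0,1\}^2$, add a *cross edge* between a vertex labeled $b$ in cycle $i$ and a vertex labeled $b'$ in cycle $j$. Use each cycle vertex once. The result is a cubic graph $H$, and we take its network. This network has $n=(42+12|U|)q$ nodes and $(48+12|U|)q$ links.

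An input is specified by bits $\sigma_{ij}$ on the edges of $H_0$. All cycle edges are live. A cross edge is live when $b\oplus b'\ne\sigma_{ij}$. Thus $M=15q$ for every $\sigma$.

Let $w^\sigma$ be the resulting weights. Let $x^\sigma$ equal 1 on pinned links, $1/2$ on links of weight 1, and 0 elsewhere. The number

$$W=w^\sigma\cdot x^\sigma=(36|U|+21)q$$

does not depend on $\sigma$, and $|E|/3\le W\le36\Delta q$. Since $\alpha\le6q$, (E1) gives $\mathrm{OPT}(w^\sigma)\le W$.

*Planted inputs.* Choose uniform independent bits $z_i$, and set $\sigma_{ij}=z_i\oplus z_j$. In cycle $i$, select the vertices labeled $z_i$. Every live edge has exactly one selected end.

Activate all pinned links, the main links of selected vertices, and the weight-1 side links of the other vertices. This is a schedule. Complementing $z$ gives a second schedule, and the average of the two is $x^\sigma$. Hence

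$$x^\sigma\in\Lambda\quad\text{and}\quad\mathrm{OPT}(w^\sigma)=W\qquad\text{for every planted }\sigma. \tag{E2}$$

*Uniform inputs.* Now choose all $3q/2$ bits $\sigma_{ij}$ uniformly and independently. By Hoeffding's inequality, a fixed $z$ violates at most $3q/200$ of the equations $z_i\oplus z_j=\sigma_{ij}$ with probability at most $e^{-0.72q}$. There are $2^q$ choices of $z$. For large $q$, with probability at least $1/2$, every $z$ therefore violates more than $3q/200$ equations.

An independent set of size $6q-d$ contains a whole label class in all but at most $d$ cycles. These labels satisfy every equation between two such cycles, so some $z$ violates at most $3d$ equations. Hence $\alpha<6q-q/200$ with probability at least $1/2$. By (E1),

$$\mathbb E_{\rm uniform}\,\mathrm{OPT}(w^\sigma)\le W-q/400\le(1-\gamma)W. \tag{E3}$$

*Indistinguishability.* Assign each network node to the vertex of $H_0$ from whose cycle it was built. For the node of a cross edge, choose either of the two vertices. Neighboring nodes are assigned to equal or adjacent vertices. The input of a node depends only on the bits $\sigma_{ij}$ at its assigned vertex.

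After $d\le\frac13\log_2n$ rounds, the states of the two ends of a link thus depend on $\sigma$ only through edges in a ball of radius $d+2$ in $H_0$. For large $g$ we have $g>2d+5$, so these edges form a forest. On a forest, the planted bits are uniform and independent. The inputs and states at the two ends therefore have the same distribution under both kinds of input.

*Proof of statement 1.* By linearity over links, $\mathbb E\,w^\sigma(S)$ is the same under planted and uniform inputs. By (E3), it is at most $(1-\gamma)W$. Some planted $\sigma$ gives at most this average, and its optimum is $W$ by (E2).

*Proof of statement 2.* Use arrival rates $(1-\gamma/2)x^\sigma$. The weighted service in any slot is at most $\mathrm{OPT}(w^\sigma)$. Under uniform inputs, (E3) gives

$$\mathbb E\sum_ew^\sigma_eQ_e(t)\ge t\big[(1-\gamma/2)W-(1-\gamma)W\big]=\frac{t\gamma W}2.$$

Counting the data transmission, information moves at most $R+1$ hops per slot. By indistinguishability, the same inequality holds under planted inputs for all $t<T$.

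Since $w^\sigma_e\le3$ and $W\ge|E|/3$, the expected queue per link at time $t$ is at least $\gamma t/18$. Averaging over $t<T$, some planted $\sigma$ has $\bar Q(T)\ge\gamma(T-1)/36$. By (E2), its load lies in $(1-\gamma/2)\Lambda$. ■
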